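\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\def \seq {\subseteq}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\rem}[1]{\par\medskip\noindent{\em #1}\ }

\begin{document}

\title{On the size of the uncovered set near a core point that is not a Condorcet winner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatial majority voting on a compact convex policy space with continuously differentiable, strictly concave pay-offs. Bhattacharya and Ciardiello proved that, with an even number of voters, a singleton interior core which is the ideal point of at most one voter is not a Condorcet winner. Equivalently, at least one other policy is (Gillies) uncovered. Under the same hypotheses we prove that the uncovered set has {\em positive length} in every neighbourhood of the core. If the pay-offs are real-analytic near the core, the uncovered set has topological dimension {\em at least} $\max\{2,r\}$ in every such neighbourhood, where $r$ is the rank of the voters' gradients at the core. For Euclidean preferences this is the exact dimension.
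\end{abstract}

\noindent {\em Keywords:} Spatial voting; Core; Condorcet winner; Uncovered set; Dimension.

\section{Introduction}

It is a familiar property of the spatial model with strictly concave pay-offs that, when the number of voters is odd, an unbeaten policy beats all its rivals. The uncovered set then consists of that policy alone (Cox, 1987). Even electorates behave differently. Bhattacharya et al.\ (2018) found that a singleton core need not be the whole uncovered set, and that it is so precisely when it is a Condorcet winner. Bhattacharya and Ciardiello (2022, Proposition 1) then proved that a singleton core is never a Condorcet winner if it is interior and is the ideal point of at most one voter.\footnote{The result also appears in the longer discussion paper Bhattacharya and Ciardiello (2024). As we recall, that paper further comments on the size and geometry of the uncovered set. We have not been able to consult its full text, so our comparison is with the result as stated in their 2022 and 2026 papers.} More recently, for Euclidean preferences and under some non-degeneracy conditions, they showed that the core can still be reached from any policy by finitely many majority votes (Bhattacharya and Ciardiello, 2026).

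Their 2022 theorem guarantees one uncovered policy besides the core. In this note we show that there are far more. With no additional assumption, the uncovered set has positive length in every neighbourhood of the core. If the pay-offs are real-analytic near the core, its dimension there is at least two, and at least the rank of the voters' gradients at the core. So for such pay-offs, if there are two issues or if the gradients span the policy space, {\em whole open sets of uncovered policies lie arbitrarily close to the core}. The dimension bound is attained by Euclidean preferences.

One might expect this to follow from counting the policies that tie with the core, which is easy and is done below. But a policy that ties with the core may be covered by a third policy, and it is not evident that a thin set could not cover all the others. Excluding this is the substance of the proofs. We borrow three ideas. Uncovered policies are obtained by making the set of socially preferred policies minimal, as in the existence theory of Banks et al.\ (2006) and Duggan (2013). We use a variant of the diversity of preferences assumption of McKelvey (1979). And our Lemma 4 is a local, weighted relative of the theorem of Owen and Shapley (1989) that, for Euclidean preferences, the policy with the smallest win set is a weighted average of the ideal points of pivotal voters.

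Section 2 sets up the model. Section 3 states and proves the results, and Section 4 discusses boundary points and what remains open.

\section{Preliminary definitions and notation}

The policy space $Z\seq\R^k$ is compact and convex, and its interior $\inte Z$ is non-empty. Open subsets and neighbourhoods in $Z$ are understood relative to $Z$. Each voter $i$ in the finite set $N$ has a strictly concave pay-off $u_i\in C^1(Z,\R)$, whose maximizer $\bar x_i$ is $i$'s {\em ideal point}. We call $G=(Z,N,(u_i)_{i\in N})$ a voting situation. A {\em majority} is a set of more than $|N|/2$ voters.

\begin{Def}[Domination and the Core]
A policy $x$ beats $y$, written $x\succ y$, if a majority strictly prefers $x$ to $y$. The core $K$ is the set of unbeaten policies. A Condorcet winner is a policy that beats every other policy.
\end{Def}

\begin{Def}[The Gillies Uncovered Set]
A policy $x$ covers $y$ if $x\succ y$ and every policy that beats $x$ also beats $y$. The set of policies that are not covered is denoted by $UC$.
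\end{Def}

If $z$ is a Condorcet winner, then $UC=\{z\}$. We say that two policies {\em tie} if each is strictly preferred to the other by exactly half of the voters.

We write $\dim$ for topological (covering) dimension and $\Hm^s$ for $s$-dimensional Hausdorff outer measure. {\em Length} means $\Hm^1$. A set has {\em density} $\theta$ at $z$ if the fraction of the volume of the ball of radius $t$ about $z$ that it occupies tends to $\theta$ as $t\to0$.

\begin{Def}[Diversity]
Preferences are diverse near $z\in\inte Z$ if there is an open ball $B\seq Z$ centred at $z$ with the following property. Any two voters $i,j$ either order the points of $B$ identically, or satisfy
$$\Hm^{k-1}\big(\{w\in B: u_i(w)=a,\ u_j(w)=b\}\big)=0$$
for all $a\neq u_i(z)$ and $b\neq u_j(z)$.
\end{Def}

Thus voters may be copies of one another, but otherwise they do not share pieces of indifference surfaces, except perhaps those through $z$. The property is preserved when $B$ is made smaller.

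For $y\in Z$ put
$$W(y)=\{w\in Z:w\succ y\},$$
$$V(y)=\{w\in Z:\text{a majority weakly prefers $w$ to $y$}\}.$$
The graph of $W$ is open, the graph of $V$ is closed, and $y\in V(y)$. Since two majorities intersect, $x\succ y$ implies $y\notin V(x)$. Call $y$ {\em minimal} if no $x$ has $V(x)\subsetneq V(y)$, and let $M$ be the set of minimal policies. Finally, for non-empty $A\seq N$, the Pareto set $P(A)$ consists of those $y$ for which no $x\neq y$ satisfies $u_i(x)\geq u_i(y)$ for all $i\in A$.

\section{The results and some discussion}

Our main result is the following.

\head{Proposition 1} {\em Let $|N|=2n$, and let $z\in\inte Z$ be an isolated point of the core (for instance, $K=\{z\}$). Let $m$ be the number of voters with ideal point $z$, and let $r$ be the dimension of the span of $\{\nabla u_i(z):i\in N\}$.
\begin{itemize}
\item[(i)] If $m\leq1$, the set of policies that tie with $z$ has density $1-m/2$ at $z$. In particular $z$ is not a Condorcet winner.
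\end{itemize}
Suppose that $m\leq 1$ or, more generally, that $z$ is not a Condorcet winner. Then the following hold for every neighbourhood $O$ of $z$.
\begin{itemize}
\item[(ii)] $\Hm^1(UC\cap O)>0$.
\item[(iii)] If preferences are diverse near $z$, then $\dim(UC\cap O)\geq2$. If in addition $m=0$, then $\dim(UC\cap O)\geq\max\{2,r\}$.
\item[(iv)] If the pay-offs are real-analytic near $z$, then $\dim(UC\cap O)\geq\max\{2,r\}$.
\end{itemize}}

\rem{Remark 1} Each of (i) and (ii) strengthens Proposition 1 of Bhattacharya and Ciardiello (2022). Part (i) is elementary and uses the count behind the pairing conditions of Plott (1967). The main content is in (ii)--(iv), where the hypothesis that $z$ is not a Condorcet winner is clearly necessary. By Fact 2 below, a lower bound $s$ on the dimension gives $\Hm^s(UC\cap O)>0$, and gives an open ball of uncovered policies when $s=k$.

\medskip
The argument for (ii) also yields a dichotomy that requires neither an even electorate nor an interior core.

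\head{Proposition 2} {\em Let $G$ be a voting situation, with any number of voters, whose core is finite or empty. Then either $G$ has a Condorcet winner or $\Hm^1(UC)>0$.}

\medskip
The proofs use three standard facts and six lemmas. The first fact lists elementary consequences of strict concavity.

\head{Fact 1} (a) If $w\neq y$ and $u_i(w)\geq u_i(y)$, then $i$ strictly prefers every point of the open segment $(y,w)$ to $y$, and $\nabla u_i(y)\cdot(w-y)>0$. The level sets of $u_i$ have volume zero.

(b) For weights $\lambda_i\geq0$ $(i\in A)$ with sum one, the maximizer of $\sum\lambda_iu_i$ is unique, depends continuously on the weights, and belongs to $P(A)$. A point $y\in\inte Z$ belongs to $P(A)$ if and only if $\sum\lambda_i\nabla u_i(y)=0$ for some such weights, and it is then the corresponding maximizer.

\head{Fact 2} (Hurewicz and Wallman, 1941, Chapters III, IV, VI and VII.) Consider subsets of $\R^k$.

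(a) Dimension is monotone under inclusion. A finite union of compact sets of dimension at most one has dimension at most one.

(b) If $X$ is compact and $\dim X<s$, then every continuous map $X\to\R^s$ is a uniform limit of continuous maps that omit the value $0$.

(c) If $\dim X\geq s$, then $\Hm^s(X)>0$. Also, $\dim X=k$ if and only if $X$ contains an open ball.

\head{Fact 3} (\L ojasiewicz, 1965; see also Bierstone and Milman, 1988.) A subset of $\R^k$ is semianalytic if near each point of $\R^k$ it is a finite Boolean combination of sets given by analytic inequalities.

(a) A bounded semianalytic set is a finite union of connected analytic submanifolds.

(b) If $Y$ is semianalytic and $z\in\cl Y\setminus Y$, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=z$ and $\gamma(t)\in Y$ for all small $t>0$.

\medskip
The first two lemmas hold for every voting situation.

\head{Lemma 1} {\em
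\begin{itemize}
\item[(a)] $V(y)=\{y\}$ if $y\in K$, and $V(y)=\cl W(y)$ otherwise. The set $\{x:V(x)\seq Q\}$ is closed when $Q\seq Z$ is closed, and open when $Q$ is open.
\item[(b)] $M\seq UC$, and for each $y$ there is $x\in M$ with $V(x)\seq V(y)$.
\item[(c)] If $V(x)\seq V(y)$, $w\in\inte Z$ and $w\succ x$, then $w\succ y$.
\item[(d)] If $z\in K$ is not a Condorcet winner and $O$ is an open neighbourhood of $z$, then $V(y)\seq O\setminus\{z\}$ for some $y$.
\end{itemize}}

\head{Proof of Lemma 1.} (a) If $w\in V(y)\setminus\{y\}$, then the segment $(y,w)$ lies in $W(y)$ by Fact 1. This gives the description of $V(y)$. Let $Q$ be closed, $x_l\to x$ and $V(x_l)\seq Q$. Then $x\in Q$, and each $w\in W(x)$ lies in $W(x_l)\seq Q$ for large $l$. Hence $V(x)\seq Q$. The statement for open $Q$ holds because the graph of $V$ is compact.

(b) If $x$ covers $y$, then $V(x)=\cl W(x)\cup\{x\}\seq V(y)$ and $y\in V(y)\setminus V(x)$, so $y\notin M$. The sets $\{x:V(x)\seq V(y)\}$ are non-empty and compact, so any nested family of them has a common point. Zorn's lemma gives the second claim.

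(c) Since $x\in V(y)$, the policy $y$ does not beat $x$, so $w\neq y$. For small $\varepsilon>0$ the point $w'=w+\varepsilon(w-y)$ lies in $W(x)\seq V(y)$. As $w\in(y,w')$, Fact 1 gives $w\succ y$.

(d) Take $w\neq z$ not beaten by $z$. At least half of the voters weakly prefer $w$ to $z$, and they strictly prefer every $y\in(z,w)$ to $z$. Thus $z\notin V(y)$. By (a), $V(y)\seq O$ when $y$ is close to $z$. \qed

\head{Lemma 2} {\em Let $O\seq Z$ be an open set that is disjoint from $K$ and contains $V(y_0)$ for some $y_0$. Then $\Hm^1(M\cap O)>0$.}

\head{Proof of Lemma 2.} Suppose $\Hm^1(M\cap O)=0$. Each $u_i$ is Lipschitz, so $u_i(M\cap O)$ is a null subset of $\R$. The restriction of $u_i$ to a segment has non-zero derivative except at one point at most, so preimages of null sets are null in the segment. Therefore
$$\Gamma=\{w\in\inte Z: u_i(w)\notin u_i(M\cap O)\text{ for every }i\}$$
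is dense in $Z$.

By Lemma 1(b) we may assume $y_0\in M$. Since $y_0\notin K$, there is $p\in\inte Z$ with $p\succ y_0$. Choose an open set $O_1$ with $V(y_0)\seq O_1$ and $\cl O_1\seq O$, and put
$$D_0=\{x:V(x)\seq\cl O_1\},\qquad U=\{x:V(x)\seq O_1,\ p\succ x\}.$$
Then $D_0$ is compact, $U$ is open, and $y_0\in U\seq D_0\seq O$.

Let $x\in D_0\setminus U$. If $V(x)\seq V(y_0)$, then minimality gives $V(x)=V(y_0)$ and Lemma 1(c) gives $p\succ x$, so that $x\in U$. Hence $V(x)=\cl W(x)$ is not contained in $V(y_0)$. The open set $W(x)\setminus V(y_0)$ is therefore non-empty and meets $\Gamma$. By compactness there is a finite set $\Gamma_0\seq\Gamma\setminus V(y_0)$ such that every point of $D_0\setminus U$ is beaten by a member of $\Gamma_0$. Put
$$D=\{x\in D_0:\text{no member of $\Gamma_0$ beats $x$}\}.$$
This set is compact and $y_0\in D\seq U$. It has two further properties.
\begin{itemize}
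\item[(D1)] If $x\in D$ and $V(x')\seq V(x)$, then $x'\in D$. This follows from Lemma 1(c).
\item[(D2)] $D$ is a neighbourhood of every $x\in M\cap D$. Indeed $x\in U$, and no voter is indifferent between $x$ and a member of $\Gamma_0$, so these comparisons are constant near $x$.
\end{itemize}

Let $E$ be the set of points of $\inte Z$ that beat every point of $D$. It is open, because $D$ is compact, and it contains $p$. It is not all of $\inte Z$: otherwise $V(y_0)=Z$, which contradicts minimality since $y_0\notin V(p)$. As $\inte Z$ is connected, there is $w\in(\inte Z\cap\cl E)\setminus E$. Because $w\in\cl E$,
\begin{equation}\label{all}
w\in V(x')\quad\text{for every }x'\in D.
\end{equation}
Because $w\notin E$, some point of $D$ is not beaten by $w$. By Lemma 1(b), (c) and (D1), some $x\in M\cap D$ is not beaten by $w$.

If $x=w$, then $x\in\cl W(x)$ and (D2) give $x'\in D$ with $x'\succ w$, contradicting (\ref{all}). If $x\neq w$, at least half of the voters weakly prefer $x$ to $w$. They strictly prefer every $x'\in(w,x)$ to $w$, so $w\notin V(x')$. By (D2) such an $x'$ can be taken in $D$, again contradicting (\ref{all}). \qed

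\medskip
For Lemmas 3--6 we assume that $k\geq2$, that $|N|=2n$, that $z\in\inte Z$ is an isolated core point and not a Condorcet winner, and that preferences are diverse near $z$. Fix a ball $B$ as in the definition of diversity, so small that $\cl B\seq\inte Z$, that $B\cap K=\{z\}$, and that no gradient $\nabla u_i$ vanishes on $B\setminus\{z\}$. By Lemma 1 the set
$$\Omega=\{y:V(y)\seq B\setminus\{z\}\}$$
is open and non-empty. For $y\in\Omega$ we have $z\notin V(y)$ and $y\notin V(z)$. Hence
\begin{equation}\label{tie}
\text{every $y\in\Omega$ ties with $z$; in particular $u_i(y)\neq u_i(z)$ for all $i$.}
\end{equation}

Call two voters {\em alike} if they order $B$ identically. For $y\in\Omega$, let $J(y)$ be the set of $w\in B$ such that two voters who are not alike are both indifferent between $w$ and $y$. By (\ref{tie}) and diversity, $y\in J(y)$ and $\Hm^{k-1}(J(y))=0$.

A {\em witness} at $y$ is a point $w\in V(y)\setminus(W(y)\cup J(y))$. The voters who are indifferent between such a $w$ and $y$ form exactly one class of alike voters. We say that $w$ is a witness {\em for} these voters and that they are {\em pivotal} at $y$. Let $\Sigma_i(y)$ be the set of witnesses for $i$, and let $A(y)$ be the set of pivotal voters. Since $W(y)$ is open,
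\begin{equation}\label{wit}
\text{$\Hm^{k-1}$-almost every point of the boundary $\partial V(y)$ is a witness at $y$.}
\end{equation}
The compact set $V(y)$ has interior points, so the projection of $\partial V(y)$ on a hyperplane contains a $(k-1)$-dimensional ball. Thus $\Hm^{k-1}(\partial V(y))>0$, and $A(y)\neq\emptyset$.

\head{Lemma 3} {\em Let $y\in\Omega$ and $i\in A(y)$. Then $\Sigma_i(y)$ is relatively open in the hypersurface $\{w\in B:u_i(w)=u_i(y)\}$ and is contained in $\partial V(y)$. Moreover, $y$ has a neighbourhood $U\seq\Omega$ such that, for all $x,x'\in U$, we have $i\in A(x)$ and
$$V(x)\seq V(x')\ \Longrightarrow\ u_i(x)\geq u_i(x').$$}

\head{Proof of Lemma 3.} Let $w\in\Sigma_i(y)$. Every voter not alike $i$ has a strict preference between $w$ and $y$. Choose open neighbourhoods $U'\seq B$ of $w$ and $U\seq\Omega$ of $y$ on which these preferences persist. Those among these voters who prefer $w$ form a majority together with the class of $i$, but not without it. So for $w'\in U'$ and $x\in U$,
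\begin{equation}\label{loc}
\begin{aligned}
w'\in V(x)&\iff u_i(w')\geq u_i(x),\\
w'\in W(x)&\iff u_i(w')>u_i(x),
\end{aligned}
\end{equation}
and $w'$ is a witness for $i$ at $x$ whenever $u_i(w')=u_i(x)$. Since $\nabla u_i(w)\neq0$, the claims about $\Sigma_i(y)$ follow. For the same reason we can shrink $U$ so that every $x\in U$ has some $w_x\in U'$ with $u_i(w_x)=u_i(x)$. Then $i\in A(x)$. If $V(x)\seq V(x')$, then $w_x\in V(x')$, and (\ref{loc}) gives $u_i(x)\geq u_i(x')$. \qed

\medskip
Call $y\in\Omega$ {\em rigid} if $y\in P(A(y))$ and $V(x)\seq V(y)$ holds only for $x=y$. Rigid points are minimal, so they belong to $UC\cap B$. We first find one rigid point and then show that it has many rigid neighbours.

\head{Lemma 4} {\em There exists a rigid point.}

\head{Proof of Lemma 4.} {\em Step 1: a local minimum.} Take $y_0\in\Omega$ and an open set $O_1$ with $V(y_0)\seq O_1$ and $\cl O_1\seq B\setminus\{z\}$. The set $D=\{x:V(x)\seq\cl O_1\}$ is a compact subset of $\Omega$, and $U=\{x:V(x)\seq O_1\}$ is open. For $\varepsilon\geq0$ define
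$$F_\varepsilon(x)=\int_{V(x)}\big(\operatorname{dist}(w,V(y_0))+\varepsilon\big)\,dw.$$
This function is continuous, by dominated convergence and Fact 1(a). We have $F_0(y_0)=0$. On the compact set $D\setminus U$ we have $F_0>0$, because there $W(x)\setminus V(y_0)$ is open and non-empty. So we can fix $\varepsilon>0$ so small that $F=F_\varepsilon$ attains its minimum over $D$ at a point $y\in U$. In particular $y$ is a local minimizer of $F$ in $\R^k$. The integrand is positive and $V(y)=\cl W(y)$, so
\begin{equation}\label{eq}
V(x)\seq V(y)\ \Longrightarrow\ V(x)=V(y).
\end{equation}

{\em Step 2: the first-order condition.} Let $h\geq0$ be a continuous function, with compact support in $B\setminus\{z\}$, that equals the integrand of $F$ on $\cl O_1$. Let $\sigma_i$ be the measure with density $1/|\nabla u_i|$ with respect to $\Hm^{k-1}$ on $\{w\in B:u_i(w)=u_i(y)\}$. Fix $d\in\R^k$, and put
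$$y_t=y+td,\qquad \Delta_{i,t}=\one_{\{u_i\geq u_i(y_t)\}}-\one_{\{u_i\geq u_i(y)\}}.$$
For continuous $\varphi$ with compact support in $B\setminus\{z\}$, using $u_i$ as a local coordinate gives
\begin{equation}\label{one}
\lim_{t\downarrow0}\frac1t\int\varphi\,\Delta_{i,t}\,dw=-(\nabla u_i(y)\cdot d)\int\varphi\,d\sigma_i.
\end{equation}
Let $A_0$ contain one voter from each class of alike voters in $A(y)$. We claim that, for $\varphi=h$,
\begin{equation}\label{der}
\lim_{t\downarrow0}\frac1t\int\varphi\,(\one_{V(y_t)}-\one_{V(y)})\,dw=-\sum_{i\in A_0}(\nabla u_i(y)\cdot d)\int_{\Sigma_i(y)}\varphi\,d\sigma_i.
\end{equation}

Consider first a function $\varphi$ whose support avoids $J(y)$. Each point of the support lies in $W(y)$, or lies outside $V(y)$, or is a witness. For a function supported in a small neighbourhood of a point of the first two kinds, both sides of (\ref{der}) vanish. For one supported near a witness, (\ref{der}) reduces to (\ref{one}) by (\ref{loc}). A finite partition of unity therefore proves (\ref{der}) for $\varphi$.

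Now write $h=(1-\chi)h+\chi h$. Here $\chi$ is continuous with values in $[0,1]$, equals $1$ near the compact set $J(y)\cap\operatorname{supp}h$, and vanishes at distance more than $\delta$ from that set. We have just proved (\ref{der}) for $(1-\chi)h$. Also $|\one_{V(y_t)}-\one_{V(y)}|\leq\sum_{i\in N}|\Delta_{i,t}|$, and no function $\Delta_{i,t}$ takes both signs. So by (\ref{one}), the contribution of $\chi h$ to either side of (\ref{der}) is, in absolute value and in the upper limit, at most
$$\sum_{i\in N}|\nabla u_i(y)\cdot d|\int\chi h\,d\sigma_i.$$
This tends to $0$ with $\delta$, since $J(y)$ is $\Hm^{k-1}$-null. The claim follows.

For $\varphi=h$ the left side of (\ref{der}) is the derivative of $F$ at $y$ in direction $d$, which is non-negative for every $d$. Hence $\sum_{i\in A_0}\lambda_i\nabla u_i(y)=0$, where $\lambda_i=\int_{\Sigma_i(y)}h\,d\sigma_i$ is positive by Lemma 3. By Fact 1(b), $y\in P(A(y))$.

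{\em Step 3: uniqueness.} Suppose $V(x)\seq V(y)$. Then $x\in\Omega$, and $V(x)=V(y)$ by (\ref{eq}). Let $i\in A(y)$. By Lemma 3, $\Sigma_i(y)$ has positive $\Hm^{k-1}$-measure and lies in $\partial V(x)$. For each $w\in\partial V(x)$ some voter is indifferent between $w$ and $x$. So for some $j$ the set
$$\{w\in B:u_i(w)=u_i(y),\ u_j(w)=u_j(x)\}$$
has positive $\Hm^{k-1}$-measure. By (\ref{tie}) and diversity, $i$ and $j$ are alike. Taking $w$ in this set gives $u_i(x)=u_i(w)=u_i(y)$. This holds for all $i\in A(y)$, and $y\in P(A(y))$, so $x=y$. \qed

\head{Lemma 5} {\em Let $y$ be rigid, and let the gradients $\nabla u_i(y)$, $i\in A(y)$, span a space of dimension $s$. Then there is a compact set $X$ of rigid points with $\dim X\geq s$.}

\head{Proof of Lemma 5.} Write $A=A(y)$, and let $U$ be a neighbourhood of $y$ as in Lemma 3 for all $i\in A$ at once. Suppose $y_l\to y$, $V(x_l)\seq V(y_l)$ and $x_l\to x$. As the graph of $W$ is open and that of $V$ is closed, $W(x)\cup\{x\}\seq V(y)$. So $V(x)\seq V(y)$, and $x=y$. By compactness, $y$ therefore has an open neighbourhood $U_1\seq U$ such that $y'\in U_1$ and $V(x)\seq V(y')$ imply $x\in U$. Lemma 3 then gives $u_i(x)\geq u_i(y')$ for all $i\in A$, which forces $x=y'$ if $y'\in P(A)$. Also $A\seq A(y')$, so $P(A)\seq P(A(y'))$. Thus every point of $P(A)\cap U_1$ is rigid.

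Perturbing the weights in Fact 1(b), we find $y_1\in U_1$ that maximizes $\sum_{i\in A}\lambda_iu_i$ with all $\lambda_i>0$, and at which the gradients $g_i=\nabla u_i(y_1)$, $i\in A$, span a space $L$ of dimension at least $s$. For $x\in Z$ let $\pi(x)$ be the unique maximizer over $Z$ of the strictly concave function
$$w\mapsto\min_{i\in A}\,(u_i(w)-u_i(x)).$$
The map $\pi$ is continuous, takes values in $P(A)$, fixes $y_1$, and satisfies $u_i(\pi(x))\geq u_i(x)$ for $i\in A$. Since $\sum\lambda_ig_i=0$, for small $v\in L$ we have
$$\sum_{i\in A}\lambda_i\big[u_i(\pi(y_1+v))-u_i(y_1+v)\big]\leq\sum_{i\in A}\lambda_i\big[u_i(y_1)-u_i(y_1+v)\big]=o(|v|).$$
Every bracket on the left is non-negative, so each is $o(|v|)$. Hence
$$u_i(\pi(y_1+v))-u_i(y_1)=g_i\cdot v+o(|v|)\qquad(i\in A).$$
The linear map $v\mapsto(g_i\cdot v)_{i\in A}$ is injective on $L$. Let $\Lambda:\R^A\to L$ be a linear left inverse, and put $f(x)=\Lambda\big((u_i(x)-u_i(y_1))_{i\in A}\big)$. Then $f(\pi(y_1+v))=v+o(|v|)$.

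Let $L_\delta$ be the closed ball of radius $\delta$ about $0$ in $L$. For small $\delta$, the compact set $X=\pi(y_1+L_\delta)$ lies in $P(A)\cap U_1$, and $|f(\pi(y_1+v))-v|\leq\delta/2$ on $L_\delta$. If $\tilde f:X\to L$ is continuous and within $\delta/2$ of $f$, then $v\mapsto v-\tilde f(\pi(y_1+v))$ maps $L_\delta$ into itself. By Brouwer's theorem this map has a fixed point, so $\tilde f$ takes the value $0$. Fact 2(b) gives $\dim X\geq s$. \qed

\medskip
It remains to bound the rank of the pivotal voters' gradients. Call a vector $v$ {\em regular} at $y$ if $\nabla u_i(y)\cdot v\neq0$ for all $i\in N$. For such $v$ let $c_y(v)$ be the number of voters with $\nabla u_i(y)\cdot v>0$. Then $c_y(v)+c_y(-v)=2n$.

\head{Lemma 6} {\em Let $v_0,v_1$ be regular at $y\in\Omega$. Suppose that $\nabla u_i(y)\cdot v_0$ and $\nabla u_i(y)\cdot v_1$ have the same sign for each $i\in A(y)$. Then $c_y(v_0)$ and $c_y(v_1)$ are both greater than $n$, both equal to $n$, or both less than $n$.}

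\head{Proof of Lemma 6.} Otherwise, after negating or exchanging the two vectors if necessary, $c_y(v_0)>n\geq c_y(v_1)$. Take a closed ball $C$ about $0$ so small that, for every $i\in N$, the sign of $\nabla u_i(y)\cdot v$ is constant on $v_0+C$ and on $v_1+C$. For pivotal $i$ the sign is then constant and non-zero on the compact set $T=[v_0,v_1]+C$. By differentiability, for small $\varepsilon>0$ the set $y+\varepsilon(v_0+C)$ lies in $W(y)$, the set $y+\varepsilon(v_1+C)$ is disjoint from $V(y)$, and no pivotal voter is indifferent between $y$ and a point of $y+\varepsilon T$.

The last property says that $y+\varepsilon T$ contains no witness. By the first two, each segment $y+\varepsilon([v_0,v_1]+e)$ with $e\in C$ meets $\partial V(y)$. Projecting along $v_1-v_0$, we see that $\partial V(y)\cap(y+\varepsilon T)$ has positive $\Hm^{k-1}$-measure. This contradicts (\ref{wit}). \qed

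\head{Proof of Proposition 1.} (i) Since $z$ is interior, exactly $2n-m$ voters have a non-zero gradient at $z$. Almost every $v$ is orthogonal to none of these gradients. For such $v$, let $c(v)$ be the number of voters with $\nabla u_i(z)\cdot v>0$. For all small $t>0$, these voters strictly prefer $z+tv$ to $z$ and all others strictly prefer $z$. So $c(v)\leq n$, because $z\in K$, and $z+tv$ ties with $z$ exactly when $c(v)=n$. Now $c(v)+c(-v)=2n-m$. If $m=0$ both terms equal $n$, and if $m=1$ exactly one does. Dominated convergence on the unit ball gives the density $1-m/2$.

\medskip
(ii) We may take $O$ open with $O\cap K=\{z\}$. By Lemma 1(d), Lemma 2 applies to $O\setminus\{z\}$. Since $M\seq UC$, the claim follows.

\medskip
Next, the hypotheses of (ii)--(iv) force $k\geq2$. Indeed, let $k=1$ and let $w\neq z$ be a policy that $z$ does not beat. At least $n$ ideal points lie strictly on the same side of $z$ as $w$, and at most $n$ do because $z\in K$. Every point close to $z$ on that side then has $n$ ideal points on each side of it and so lies in $K$. This contradicts the isolation of $z$.

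\medskip
(iii) Choose the ball $B$ inside $O$, and so small that the voters' gradients span at least $r$ dimensions at each of its points. Let $y$ be a rigid point, as provided by Lemma 4.

Suppose that the gradients of all pivotal voters at $y$ are multiples of one vector $g$. Since $y\in P(A(y))$, some pivotal $i$ has a positive multiple and some pivotal $j$ has a negative multiple. Take $w\in\Sigma_i(y)$. Then $w\neq y$, and a majority containing $i$ weakly prefers $w$ to $y$. By Fact 1(a), a regular vector $v$ close to $w-y$ satisfies $c_y(v)>n$ and $g\cdot v>0$. In the same way $j$ yields a regular $v'$ with $c_y(v')>n$ and $g\cdot v'<0$. As $c_y(-v')<n$, the pair $v,-v'$ contradicts Lemma 6. So the pivotal gradients span at least two dimensions. Lemma 5 gives a compact set $X$ of rigid points with $\dim X\geq2$, which proves the first claim.

We now prove $\dim(UC\cap B)\geq r$ under the following condition:
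\begin{equation}\label{bal}
\text{at every $y\in\Omega$ there is a regular $v$ with $c_y(v)=n$.}
\end{equation}
For $i\neq j$ let $C_{ij}$ be the set of maximizers of $tu_i+(1-t)u_j$ as $t$ ranges over $[0,1]$. It is a compact subset of $P(\{i,j\})$, and $u_i$ is injective on $P(\{i,j\})$. So $C_{ij}$ is homeomorphic to a subset of $\R$. By Fact 2(a), some $y\in X$ lies in none of the sets $C_{ij}$. At this rigid point, no two of the gradients $g_i=\nabla u_i(y)$ point in opposite directions, by Fact 1(b).

Let $d$ be orthogonal to $g_i$ for all $i\in A(y)$, and suppose that $g_j\cdot d\neq0$ for some $j\in N$. Take $v$ as in (\ref{bal}). For any two distinct hyperplanes $H,H'$ among the $g_i^\perp$, the subspace $(H\cap H')+\R d$ is proper. After a small perturbation, $v$ lies in none of these subspaces. The line $v+\R d$ then crosses $g_j^\perp$ at a point that lies on no other such hyperplane. The voters whose sign changes at this crossing are those whose gradients are multiples of $g_j$. All of these are positive multiples, so $c_y$ changes value there. But by Lemma 6, $c_y=n$ at every regular point of the line, a contradiction.

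Hence the pivotal gradients at $y$ span the same space as all the gradients at $y$, and this space has dimension at least $r$. Lemma 5 now gives $\dim(UC\cap B)\geq r$.

If $m=0$, the proof of (i) provides a vector $v$ that is regular at $z$ with $c_z(v)=n$. The same vector works at all nearby points, so (\ref{bal}) holds when $B$ is small. This proves (iii).

\medskip
(iv) By the proof of (iii), it suffices to verify diversity and (\ref{bal}) for all small balls. Fix a closed ball $B_0$ about $z$ such that the pay-offs are analytic on a neighbourhood of $B_0$ and no gradient vanishes on $B_0\setminus\{z\}$.

To verify diversity, fix $i,j$, and let $S$ be the set of points of $B_0$ at which $\nabla u_i$ and $\nabla u_j$ are linearly dependent. Suppose first that $S\neq B_0$. Then $S$ has empty interior, and by Fact 3(a) it is a finite union of connected analytic manifolds of dimension less than $k$. On each of those of dimension $k-1$, either $u_i$ is constant or all its level sets are $\Hm^{k-1}$-null. Outside $S$, the common level sets of $u_i$ and $u_j$ lie in manifolds of dimension $k-2$. So the common level sets in $B_0$ are $\Hm^{k-1}$-null except for finitely many values of $u_i$. On a smaller ball, $u_i$ takes none of these values other than possibly $u_i(z)$, as required.

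Suppose instead that $S=B_0$. The point $z$ has a neighbourhood in which every level set of $u_i$ is a connected hypersurface or is $\{z\}$. If $\nabla u_i(z)\neq0$, take a box in coordinates one of which is $u_i$. Otherwise take a small upper contour set, in which the other level sets are boundaries of convex bodies. Since $\nabla u_j$ is normal to these hypersurfaces, $u_j$ is constant on each of them. The same holds with $i$ and $j$ exchanged. So on a small closed ball, $u_j=\psi\circ u_i$ with $\psi$ continuous and injective, hence strictly monotone. As $k\geq2$, this ball contains two distinct points between which both voters are indifferent, and both strictly prefer their midpoint. Thus $\psi$ is increasing, and the two voters order the ball identically. This proves diversity.

To verify (\ref{bal}), let $Y$ be the set of $y\in B_0$ that tie with $z$ and admit no regular $v$ with $c_y(v)=n$. By the Tarski--Seidenberg theorem, the latter requirement is a Boolean combination of polynomial inequalities in the gradients at $y$. So $Y$ is semianalytic, and $z\notin Y$. Suppose $z\in\cl Y$, and take $\gamma$ as in Fact 3(b). Each function $u_i(\gamma(t))-u_i(z)$ is analytic, vanishes at $0$, and is non-zero for small $t>0$. For such $t$ it therefore has the same sign as its derivative $\nabla u_i(\gamma(t))\cdot\gamma'(t)$. Since $\gamma(t)$ ties with $z$, the vector $\gamma'(t)$ is regular at $\gamma(t)$ and $c_{\gamma(t)}(\gamma'(t))=n$. This contradicts $\gamma(t)\in Y$. So every small ball about $z$ avoids $Y$, and (\ref{tie}) gives (\ref{bal}). \qed

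\head{Proof of Proposition 2.} Suppose there is no Condorcet winner. If $K=\emptyset$, apply Lemma 2 with $O=Z$. Otherwise $K$ has an isolated point $z$. The proof of Proposition 1(ii) applies to it, since that proof uses neither the parity of $|N|$ nor the position of $z$ in $Z$. \qed

\rem{Remark 2} The bound in (iv) is exact for Euclidean preferences $u_i(x)=-|x-\bar x_i|^2$ with $\bar x_i\in Z$. A policy outside the convex hull of the ideal points is covered by the nearest point of the hull, which all voters strictly prefer. So $UC$, and with it $z$, lies in the hull. The gradients at $z$ are $2(\bar x_i-z)$, so the hull has dimension $r$. Under the hypotheses of (iv) we obtain $r\geq 2$ and
$$\dim(UC\cap O)=\dim UC=r.$$

Every $r$ with $2\leq r\leq k$ occurs. Let $Z$ be the ball of radius $2$ about the origin, and take $2r$ voters with ideal points $\pm e_1,\dots,\pm e_r$. At most one voter in each opposite pair strictly prefers a given policy to the origin, so $0\in K$. Any other policy is beaten by setting one of its non-zero coordinates to zero, a change that at least $2r-1>r$ voters strictly prefer. Thus $K=\{0\}$ and $m=0$.

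\section{Concluding remarks}

Interiority can be weakened if one asks only for the absence of a Condorcet winner and for positive length. Let $|N|=2n$, and let $z$ be a boundary point at which $Z$ has a unique supporting hyperplane, with outer normal $\nu$. Suppose that $z$ is the ideal point of at most one voter. Then at most one gradient at $z$ is a non-negative multiple of $\nu$. Let $a$ of the gradients be negative multiples of $\nu$ and let $b$ not be multiples of $\nu$, so that $a+b\geq2n-1$. Choose $v\perp\nu$ orthogonal to none of these $b$ gradients, and choose its sign so that at least $b/2$ of the inner products are positive. For small $\varepsilon>0$ the direction $v-\varepsilon\nu$ points into $Z$. At least $a+b/2\geq n-1/2$ voters, hence at least $n$, gain from a small move in this direction. So $z$ is not a Condorcet winner.

The count in the proof of Proposition 1(i) did not use the isolation of $z$, and it rules out interior Condorcet winners in the same way. Consequently, if $Z$ has a smooth boundary, an even electorate with distinct ideal points has no Condorcet winner anywhere in $Z$. If its core is finite, its uncovered set has positive length by Proposition 2.

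Three questions are left open. We do not know whether diversity can be dropped from Proposition 1(iii), whether the bound $r$ holds for diverse but non-analytic preferences when $m\geq1$, or whether Proposition 2 extends to all infinite cores.

\end{document}
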